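# EMPIRICAL MEASURES IN GROWING DIMENSION: THE EXACT THRESHOLD FOR PRODUCT LAWS AND ITS FAILURE UNDER PAIRWISE INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Dudley [9] proved that the normalized empirical distribution function of $n$ observations from any law on $R^k$ has a Gaussian limit, in the sense of upper and lower integrals of bounded functionals continuous for the supremum norm. There $k$ is fixed. We ask how far the theorem extends when $k$ grows with $n$ and the functionals are uniformly bounded and Lipschitz.

For a product of continuous laws the answer is complete. The theorem remains true if and only if
$$k=o\left(2^{\sqrt{\log_2 n}}\,(\log_2 n)^{1/8}\right).$$
Otherwise it already fails for a seminorm depending on finitely many values of the function. We also find the least expected error of a Gaussian coupling, within factors depending only on $A$, whenever $k$ is large and $n\le k^{A\log k}$.

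Since Dudley's theorem holds for every law, one might expect the same dimensions to be allowed for every law. An example built from singular matrices over the field of two elements shows that they are not. Its coordinates are uniform and pairwise independent, yet Gaussian approximation fails from dimension $2^{\sqrt{(2/3)\log_2n}}$ on. On the other hand, $k\le(\log n)^{3-\varepsilon}$ is allowed for all laws. The critical dimension for the worst law lies between these bounds, and we do not determine it.

Earlier coupling rates, such as those of Massart [15] and those proved and surveyed by Cattaneo, Masini and Underwood [5], have the form $n^{-a/k}$ with $a$ bounded. They give nothing once $k$ is of order $\log n$. The lower bounds of Beck [3] and of Huang, Lin, Wang and Pang [11] concern logarithmic factors for fixed $k$. For the supremum functional alone, the results of Chernozhukov, Chetverikov and Kato [6] allow $k$ to be a small power of $n$.

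Several ideas are borrowed. Counting configurations against a small ball probability, by means of Anderson's inequality [1], appears in [11]. We combine it with Maurey's sampling argument [16]. Gaussian smoothing with Hermite expansions is used in [4] and [5]; see [18] for a Euclidean analogue of Lemma 1. Eigenvalues of high tensor powers are counted in [13], and the decay in §4 resembles the Fourier estimates for Boolean formulas in [14]. The argument of §7 adapts the disjointness protocol of [2], and its exponent $1/3$ also occurs in learning disjunctions [8].

Abstract results are given in §2. The theorems are stated in §3, and their proofs are completed in §§4–7. Standard Gaussian inequalities and symmetrization can be found in [12]. The letters $c,C$ denote positive constants, absolute unless otherwise indicated.

## 2. Gaussian approximation on finite classes

**LEMMA 1.** *Let $U$ be a finite subset of the unit ball of $R^d$, and $p\ge\max(2,\log(2|U|))$. Let $Y,Y_1,Y_2,\dots$ be independent, identically distributed and centered, with covariance at most the identity and $|Y|\le B$. Let $Z$ be centered Gaussian with the same covariance. If $2pB^2\le n$ and $|F(y)-F(y')|\le\max_{v\in U}|\langle v,y-y'\rangle|$ for all $y,y'$, then*
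$$\left|\mathbb EF\left(n^{-1/2}\textstyle\sum_{i\le n}Y_i\right)-\mathbb EF(Z)\right|\le Cp^{2/3}(B^2/n)^{1/6}.$$

*Proof.* We first compare normalized sums from two centered laws with the same covariance, at most the identity. Suppose both are bounded by $B$, where $pB^2\le n$. Let $\xi$ be standard Gaussian, $\tau=(pB^2/n)^{1/6}$, and $F_\tau(y)=\mathbb EF(y+\tau\xi)$. Then $|F_\tau-F|\le C\tau\sqrt p$. With $\mathcal E(a)=\exp(\langle a,\xi\rangle-|a|^2/2)$,
$$F_\tau(y+w)-F_\tau(y)=\int_0^1\mathbb E\left[\langle\nabla F(y+\tau\xi),w\rangle\,\mathcal E(tw/\tau)\right]dt,$$
and $\nabla F$ lies almost everywhere in the convex hull of $\pm U$.

Expand $\mathcal E=\sum_q\mathcal E_q$ by Hermite degree, so that $\mathbb E\,\mathcal E_q(a)\mathcal E_q(b)=\langle a,b\rangle^q/q!$. Put $w=Y/\sqrt n$ and average over $Y$. The terms $q=0,1$ are the same for both laws. For $q\ge2$, $v\in U$ and $\epsilon=t/(\tau\sqrt n)$, let $R_{v,q}=\mathbb E_Y[\langle v,Y\rangle\mathcal E_q(\epsilon Y)]$. Using $2|ab|\le a^2+b^2$,
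$$\|R_{v,q}\|_2^2\le\frac{\epsilon^{2q}}{q!}\,\mathbb E\left[\langle v,Y\rangle^2|\langle Y,Y_1\rangle|^q\right]\le\frac{\epsilon^{2q}B^{2q-2}}{q!}.$$
Hypercontractivity gives $\|R_{v,q}\|_p\le p^{q/2}\|R_{v,q}\|_2$. Since $|U|^{1/p}\le e$ and $\sqrt p\,\epsilon B\le1$,
$$\mathbb E\max_v\Big|\sum_{q\ge2}R_{v,q}\Big|\le Cp\epsilon^2B.$$
Exchanging one summand therefore changes the expectation of $F_\tau$ by at most $CpB\tau^{-2}n^{-3/2}=C\tau\sqrt p/n$. The two expectations of $F$ differ by at most $C\tau\sqrt p$.

Apply this to $Y$ and $(Y_1+Y_2)/\sqrt2$, with bound $\sqrt2B$. It compares sample sizes $n$ and $2n$. Sum over $n,2n,4n,\dots$ and use the central limit theorem and uniform integrability. ∎

Given a probability $\mu$ with empirical measure $\mu_n$, let $W$ be the isonormal Gaussian process on $L^2(\mu)$. Put
$$V_n(f)=\sqrt n(\mu_n-\mu)(f),\qquad G(f)=W(f-\mu(f)).$$

**PROPOSITION 1.** *Let $\mathcal F$ be a finite class of indicators and $p\ge\max(2,\log(2|\mathcal F|+2))$. Let $P$ be an orthogonal projection of rank $d\ge1$ in $L^2(\mu)$, and $w=\mathbb E\max_{\mathcal F}|W(f-Pf)|$. Then $V_n$ and $G$ can be coupled so that*
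$$\mathbb E\max_{\mathcal F}|V_n(f)-G(f)|\le Cw+Cp(d/n)^{1/8}.$$

*Proof.* By Kantorovich–Rubinstein duality it suffices to bound $|\mathbb EF(V_n)-\mathbb EF(G)|$ for $F$ which is 1-Lipschitz in the maximum norm. Let $\eta=(d/n)^{1/4}$. Both processes have expected norm at most $C\sqrt p$, so we may assume $\eta\le1/(2p)$. Adjoin $0$ to $\mathcal F$.

Let $\mathbf e=(e_1,\dots,e_d)$ be an orthonormal basis of the range of $P$. Put $B^2=d/\eta=n\eta^3$ and $\Gamma=\{|\mathbf e|\le B\}$, so that $\mu(\Gamma^c)\le\eta$. Write
$$f=(Pf)1_\Gamma+r_f.$$
Lemma 1 applies to the first terms, with $Y=\mathbf e1_\Gamma-\mu(\mathbf e1_\Gamma)$ and bound $2B$. Its error is at most $Cp\sqrt\eta$.

For the remainders we have $|r_f|\le2B$ and
$$\|r_f-r_g\|_2^2\le\|(I-P)(f-g)\|_2^2+\eta.$$
Suppose $\zeta$ is a centered Gaussian process with $\zeta_0=0$ and $\mathbb E(\zeta_f-\zeta_g)^2\le2\|(I-P)(f-g)\|_2^2+\delta^2$. Compare it by the Sudakov–Fernique inequality with $\sqrt2W(f-Pf)+\delta\xi_f$, the $\xi_f$ being independent standard normals. This gives
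$$\mathbb E\max|\zeta_f|\le C(w+\delta\sqrt p).\tag{1}$$
In particular (1) applies to $G(r_f)$ with $\delta^2=\eta$.

For $V_n(r_f)$, symmetrize with Gaussian multipliers and apply (1) given the sample, with $\delta^2=2\eta+\Xi$, where
$$\Xi=\max_{f,g}(\mu_n-2\mu)\big((r_f-r_g)^2\big)\ge0.$$
If $0\le\psi\le b$, then $\mathbb E\exp(n(\mu_n-2\mu)(\psi)/b)\le1$, because $e^x\le1+2x$ on $[0,1]$. Hence $\mathbb E\Xi\le CpB^2/n=Cp\eta^3$. Both remainders thus have expected norm at most $C(w+p\sqrt\eta)$. ∎

**LEMMA 2.** *Let $T$ be finite, $\|\cdot\|$ the maximum norm on $R^T$, and $\Lambda\ge1$. Given nonzero $g_1,\dots,g_q\in R^T$, there is a norm $N\le\|\cdot\|$ with $N(g_i)\le\|g_i\|/\Lambda$ for all $i$, whose unit ball is covered by $(2q)^J$ maximum-norm balls of radius 2. Here $J=\lceil2\Lambda^2\log(2|T|)\rceil$.*

*Proof.* Let $K$ be the convex hull of the points $\pm g_i/\|g_i\|$. Take $[-1,1]^T+\Lambda K$ as the unit ball of $N$. Any $g\in K$ is the mean of a law on those $2q$ points. By Hoeffding's lemma, an average of $J$ independent draws has expected distance at most $(2\log(2|T|)/J)^{1/2}\le1/\Lambda$ from $g$. There are at most $(2q)^J$ such averages. ∎

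## 3. Empirical measures in growing dimension

Let $\mu$ be a law on $[0,1]^k$ with uniform marginals, and $\lambda^k$ Lebesgue measure. Regard $V_n$ and $G$ as functions of $t$ by evaluating them on $\{x:x\le t\}$. Take $G$ continuous, and let $\|\cdot\|$ be the supremum norm. Every law on $R^k$ is the image of such a $\mu$ under coordinatewise quantile maps. Thus our upper bounds transfer to arbitrary marginals, and our lower bounds to continuous marginals (allowing $t_j=\infty$).

Define
$$D(n,\mu)=\inf\mathbb E\|V_n-G\|,$$
the infimum being over couplings of the sample and $G$. The norm here is a supremum over rational $t$, hence measurable. Call a seminorm $N$ *admissible* if $N(g)\le\|g\|$ and $N(g)$ depends only on the values of $g$ on a fixed finite set. Setting some $t_j$ equal to 1 shows that passing to a marginal cannot increase $D$, and that admissible seminorms lift from marginals.

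Let $\kappa_n=2^{\sqrt{\log_2n}}(\log_2n)^{1/8}$. Write $\mathbb E^*$ and $\mathbb E_*$ for upper and lower integrals over the sample.

**THEOREM 1.** *For $\mu=\lambda^{k(n)}$ and $n\to\infty$, the following are equivalent.*

(a) *$k(n)/\kappa_n\to0$.*

(b) *$D(n,\mu)\to0$.*

(c) *$\mathbb E^*F(V_n)-\mathbb EF(G)$ and $\mathbb E_*F(V_n)-\mathbb EF(G)$ tend to 0 uniformly over 1-Lipschitz $F$ with $|F|\le1$.*

(d) *$\mathbb EN(V_n)-\mathbb EN(G)\to0$ uniformly over admissible seminorms $N$.*

This follows from a two-sided estimate. Put
$$s=\frac{\log n}{\log k},\qquad\Delta=\sqrt k\;2^{-s/2}(1+s)^{-1/4}.$$

**THEOREM 2.** *For each $A\ge1$ there are positive $c_A,C_A,k_A$ such that, if $k\ge k_A$ and $1\le n\le k^{A\log k}$, then*
$$c_A\Delta\le D(n,\lambda^k)\le C_A\Delta.$$
*Moreover, for $\mu=\lambda^k$ some admissible $N$ satisfies $\mathbb EN(V_n)\le\Delta/k$ and $\Pr(N(G)\le c_A\Delta)\le e^{-n}$.*

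*Proof of Theorem 1.* Fix $\tau>0$ and let $k=\lceil\tau\kappa_n\rceil$. Write $L=\sqrt{\log_2n}$ and $\log_2k=L+b$. Then $2^b\sim\tau L^{1/4}$ and $s=L-b+o(1)$, so $\Delta\to\tau$. Theorem 2 applies with $A=2$ for large $n$. Monotonicity in the dimension now shows that (a) implies (b).

Clearly (b) implies (d). In any coupling, $F(V_n)$ lies between $F(G)\pm\|V_n-G\|$. Integrating against the conditional law of $G$ given the sample produces a measurable minorant and majorant. So (b) implies (c).

If (a) fails, then $k(n)\ge\lceil\tau\kappa_n\rceil$ along a subsequence, for some $\tau>0$. Lift the seminorms of Theorem 2 from dimension $\lceil\tau\kappa_n\rceil$. They violate (d), and $F=\min(1,N)$ violates (c). ∎

For $n$ about $k^{(3/2)\log_2k}$, Theorem 2 gives $D(n,\lambda^k)\le Ck^{-1/4}$. The next theorem shows that pairwise independence is not enough for such a conclusion.

**THEOREM 3.** *There is a $c>0$ such that, for every large $k$, some absolutely continuous law on $[0,1]^k$ with pairwise independent uniform coordinates has the following property. For each $n\le k^{(3/2)\log_2k}$ there is an admissible $N$ with*
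$$\mathbb EN(V_n)\le1/k,\qquad\Pr(N(G)\le k^c)\le e^{-n}.$$

**THEOREM 4.** *For each $\varepsilon>0$, $D(n,\mu)\to0$ uniformly over all $\mu$ in dimensions $k\le(\log n)^{3-\varepsilon}$.*

From now on $k$ is sufficiently large. We reflect the cube and index the processes by
$$f_u(x)=1\{x\ge u\},\qquad u\in[0,1]^k.$$
Let $T_0$ be the grid of mesh $2^{-k}$. For a subspace $E\subset L^2(\mu)$ with orthogonal projection $P$, put
$$w(E)=\mathbb E\max_{u\in T_0}|W(f_u-Pf_u)|.$$

**PROPOSITION 2.** *If $n^2\le2^k$ and $1\le d=\dim E<\infty$, then $D(n,\mu)\le Cw(E)+Ck^2(d/n)^{1/8}$.*

*Proof.* Apply Proposition 1 on $T_0$ with $p=k^2$, and extend the coupling by conditional distributions. Let $u'$ be $u$ rounded down to $T_0$. Then $f_{u'}-f_u$ is supported in $k$ grid slabs. Let $R_j$ count the pairs of observations sharing a slab in direction $j$. We have $\mathbb ER_j\le1$, and
$$|V_n(f_{u'}-f_u)|\le n^{-1/2}\sum_j(1+R_j)+\sqrt n\,k2^{-k}.$$
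Chaining over the finer dyadic grids gives
$$\mathbb E\sup_u|G(f_{u'}-f_u)|\le C\sum_{i\ge k}k\sqrt i\,2^{-i/2}.$$
Both expected errors are at most $Ck^2/\sqrt n$. ∎

Both lower bounds will come from the following criterion.

**PROPOSITION 3.** *Suppose $\mu\ge\frac12(\lambda^{k-\ell}\times\mu')$, where $\ell\le k/2$ and $\mu'$ is a law on $[0,1]^\ell$. Let $\nu$ be a law on $[0,1]^\ell$ under which each coordinate takes at most $k$ values. Define an operator on $L^2(\mu')$ by*
$$Mg=\int\langle g,f_y\rangle f_y\,d\nu(y).$$
*Suppose the eigenvalues of $M$ in $(0,\theta]$ have sum at least $\sigma^2>0$, and $n\theta\le\sigma^4k^{-8}$. Then some admissible $N$ satisfies*
$$\mathbb EN(V_n)\le\sigma/k,\qquad\Pr(N(G)\le c\sqrt k\,\sigma)\le e^{-n}.$$

*Proof.* Note that $\sigma^2\le\operatorname{tr}M\le1$. Put $h=k-\ell$, $Z=\{0,1/h\}^h$ and $T=Z\times\operatorname{supp}\nu$. Let $C_j\subset[0,1]^h$ be the set where the $j$th coordinate, and no other, is below $1/h$. These sets are disjoint and have a common measure $\omega\ge1/(eh)$. The functions
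$$\psi_j=(1_{C_{2j-1}}-1_{C_{2j}})/\sqrt{2\omega},\qquad j\le h/2,$$
are orthonormal and centered. By choice of $z\in Z$, the numbers $\langle f_z,\psi_j\rangle$ can be made $\pm\sqrt{\omega/2}$ with any prescribed signs.

Let $\Pi$ be the spectral projection of $M$ for $(0,\theta]$. Take independent standard Gaussian vectors $\xi_j$ in its finite-dimensional range, and set
$$G'(z,y)=2^{-1/2}\sum_j\langle f_z,\psi_j\rangle\langle f_y,\xi_j\rangle.$$
For every $f$ we have $\operatorname{Var}_\mu f\ge\frac12\operatorname{Var}_{\lambda^h\times\mu'}f$. By Bessel's inequality, the covariance of $G$ on $T$ dominates that of $G'$. So $G$ on $T$ is distributed as $G'$ plus an independent Gaussian vector.

Consider the seminorm
$$\Phi(g)=\left(\int\max_{z\in Z}g(z,y)^2\,d\nu(y)\right)^{1/2}\le\max_T|g|.$$
The choice of signs gives
$$\mathbb E\Phi(G')^2\ge ck\int\|\Pi f_y\|_2^2\,d\nu(y)\ge ck\sigma^2.$$
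On the other hand, the Cauchy–Schwarz and Bessel inequalities give
$$\Phi(G')^2\le\sum_j\langle M\xi_j,\xi_j\rangle\le\theta\sum_j\|\xi_j\|_2^2.$$
Thus $\Phi(G')$ is a $\sqrt\theta$-Lipschitz function of the $\xi_j$, and its variance is at most $\theta\le\sigma^2$. Hence $\mathbb E\Phi(G')\ge4\rho$, where $\rho=c\sqrt k\,\sigma\ge\sigma$.

Anderson's inequality says that translating a symmetric convex set cannot increase its centered Gaussian measure. Together with Gaussian concentration, it yields for every $g\in R^T$
$$\Pr\left(\max_T|G-g|\le2\rho\right)\le\Pr(\Phi(G')\le2\rho)\le e^{-2\rho^2/\theta}.\tag{2}$$

Now $|T|\le k^k$, and $V_n$ restricted to $T$ has at most $(k+1)^{nk}$ possible values. Apply Lemma 2 to the nonzero ones with $\Lambda=k^2/\sigma$. Since $\mathbb E\max_T|V_n|\le k$, we get $\mathbb EN(V_n)\le\sigma/k$. The covering number in the lemma is at most $\exp(nk^8/\sigma^2)$. By (2),
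$$\Pr(N(G)\le\rho)\le\exp(nk^8/\sigma^2-2\sigma^2/\theta)\le e^{-n}.\qquad∎$$

## 4. Orthants under Lebesgue measure

In this section $\mu=\lambda^k$, $1\le m\le k$, and $\sigma_m^2=2^{-m}m^{-1/2}$.

**PROPOSITION 4.** *There is a subspace $E$ with*
$$1\le\dim E\le k^8(Ck\log k/m)^m,\qquad w(E)\le C\sqrt k\,\sigma_m.$$

We use a Hoeffding decomposition in which the constant function is replaced by a perturbation of it. The perturbation reduces the variance where the orthants are most numerous, so that chaining loses no logarithm. On $[0,1]$ let
$$h(x)=\frac1{1+kx},\qquad H(t)=\int_0^th=\frac{\log(1+kt)}k,\qquad\phi=\frac{1-h}{\|1-h\|_2}.$$
Split each factor of $L^2(\lambda^k)$ into the span of $\phi$ and $\phi^\perp$. *Level $j$* is the sum of the tensor products having exactly $j$ factors $\phi^\perp$. Let $Q$ project onto the levels $j\ge m$, and put $\mathcal H(u)=\sum_jH(u_j)$.

**LEMMA 3.** *For all $u$, and all $v$ with $|u-v|_1\le1$,*
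$$\|Qf_u\|_2^2\le C\sigma_m^2e^{-\mathcal H(u)},\qquad\|Q(f_u-f_v)\|_2^2\le C\sigma_m^2e^{-\mathcal H(u)}|u-v|_1.$$

*Proof.* For $t\in[0,1]$ put $\gamma(t)=\int_t^1\phi$, $a=\gamma(t)^2$ and $b=1-t-a\ge0$. We have $H(1)^2\le\int h^2\le1/k$, so $\|1-h\|_2=1-H(1)+O(1/k)$. Consequently
$$\gamma(t)=1-t+H(t)+O(1/k+tH(1)),$$
$$a=(1-t)^2+2H(t)+O(1/k+tH(1)).$$
Any fixed multiple of $tH(1)$ is at most $t^2/2+C/k$. Therefore
$$a+2b\le1-\tfrac12t^2-2H(t)+C/k,\qquad b\le t+C/k,\tag{3}$$
$$ab\ge t-C(t^2+H(t)+1/k).$$
For $|\alpha|\le\pi$ we have $|a+2be^{i\alpha}|^2=(a+2b)^2-8ab\sin^2(\alpha/2)$. Since $a+2b\le2$, it follows that $|a+2be^{i\alpha}|\le a+2b-c\alpha^2ab$ for every $c\le2/\pi^2$. Taking $c$ small enough, we obtain
$$|a+zb|\le\begin{cases}\exp(C/k-H(t)-c\alpha^2t),&z=2e^{i\alpha},\\ \exp(C/k-H(t)+2t),&|z|=4.\end{cases}\tag{4}$$

If $g_j$ is the level $j$ component of $g$, let $\Psi_g(z)=\sum_jz^j\|g_j\|_2^2$. For $r>1$,
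$$\|Qg\|_2^2=\frac1{2\pi i}\oint_{|z|=r}\frac{\Psi_g(z)}{z^m(z-1)}\,dz.\tag{5}$$
For $g=f_u$ we have $|\Psi_g(z)|\le\prod_j\beta_j$, where $\beta_j$ is the right side of (4) at $t=u_j$. If $|u|_1\ge m/4$, take $r=2$. Then (5) is at most
$$C2^{-m}e^{-\mathcal H(u)}\int_{-\pi}^\pi e^{-cm\alpha^2}d\alpha.$$
Otherwise take $r=4$, obtaining $C4^{-m}e^{m/2}e^{-\mathcal H(u)}$. Either bound proves the first assertion.

For the second, $\Psi_{f_u-f_v}(z)=K(u,u)-2K(u,v)+K(v,v)$, where
$$K(u,v)=\prod_j\left[z(1-\max(u_j,v_j))+(1-z)\gamma(u_j)\gamma(v_j)\right].$$
Each factor is $C$-Lipschitz for $|z|\le4$, and $\beta_j\ge c$. Hence
$$|\Psi_{f_u-f_v}(z)|\le3\Big[\prod_j(\beta_j+C|u_j-v_j|)-\prod_j\beta_j\Big]\le C|u-v|_1\prod_j\beta_j.$$
Apply (5) as before. ∎

*Proof of Proposition 4.* Let $U_r=\{u\in T_0:r-1\le\mathcal H(u)<r\}$ for $r=1,2,\dots$. For $u\in U_r$, the integers $i_j=\lfloor ku_j\rfloor$ satisfy $\prod_j(1+i_j)\le e^{kr}$. So the number of lattice cubes of side $1/k$ meeting $U_r$ is at most
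$$e^{2kr}\Big(\sum_{i\ge0}(1+i)^{-2}\Big)^k\le e^{3kr}.$$
Subdivision gives nested partitions of $U_r$ into at most $e^{3kr}2^{ik}$ sets of $\ell_1$-diameter at most $2^{-i}$. Choose a point of each set and chain, using Lemma 3. Summing over $r$,
$$\mathbb E\max_{T_0}|W(Qf_u)|\le C\sigma_m\sum_{r\ge1}\sum_{i\ge0}e^{-r/2}2^{-i/2}\sqrt{k(r+i)}\le C\sqrt k\,\sigma_m.\tag{6}$$

It remains to truncate the levels below $m$. Let $l=\lceil\log_2k\rceil$. Cut $[0,1]$ at $2^{-1},\dots,2^{-l}$, and then cut each piece into $2^i$ equal intervals. For $i\ge1$, let $E_i$ be spanned by $\phi$ and the indicators of these intervals. Let $E_0$ be spanned by $\phi$. Then $\dim E_i\le C2^i\log k$ and
$$\operatorname{dist}(1_{[t,1]},E_i)^2\le2^{-i}(t+C/k),$$
the case $i=0$ being (3).

Put $E_0'=E_0$ and $E_i'=E_i\ominus E_{i-1}$. For a multi-index $\mathbf i$, let $P_{\mathbf i}$ project onto $\bigotimes_jE_{i_j}'$. Write $|\mathbf i|$ for the sum of its entries and $\#\mathbf i$ for the number of nonzero ones. Since $\sum_{i\ge1}2^{1-i/2}<5$,
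$$\sum_{\mathbf i}5^{-\#\mathbf i}2^{|\mathbf i|/2}\|P_{\mathbf i}f_u\|_2^2\le\prod_j\big((1-u_j)+(u_j+C/k)\big)\le C.$$
Let $E$ be the sum of the ranges of the $P_{\mathbf i}$ with $\#\mathbf i<m$ and $|\mathbf i|\le J=4l+8m$. The omitted part of $(I-Q)f_u$ has squared norm at most $C5^m2^{-J/2}\le C\sigma_m^2/k^2$. As $\log|T_0|\le k^2$, it adds at most $C\sigma_m$ to (6).

Finally, using $2^{|\mathbf i|}\le4^J2^{-|\mathbf i|}$,
$$\dim E\le4^J\sum_{j<m}\binom kj(C\log k)^j\le k^8(Ck\log k/m)^m.\qquad∎$$

## 5. Proof of Theorem 2

Here constants may depend on $A$. For $1\le m\le2A\log k$, both $\sigma_m$ and $(C\log k/m)^m$ lie between fixed powers of $k$.

For the upper bound take $m=\lfloor s-C'\rfloor$ with $C'$ large. If $m\ge1$, Proposition 4 gives a subspace of dimension $d\le k^{m+C}$, and $k^2(d/n)^{1/8}\le\sigma_m$. Proposition 2 then gives $D\le C\sqrt k\,\sigma_m\le C\Delta$.

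If $m<1$, then $s$ is bounded. Orthants have Vapnik–Chervonenkis dimension $k$, so $\mathbb E\|V_n\|\le C\sqrt k$ for all $n$ [17, Theorems 2.6.4 and 2.14.1]. The same bound for $G$ follows in the limit. Hence again $D\le C\Delta$.

For the lower bound take $m=\lceil s+C'\rceil$ and $\ell=\lfloor k/2\rfloor$. Let $I$ be the set of integers between $\frac13\log_2k$ and $\frac23\log_2k$, and put $\beta=m/(2\ell|I|)$. Let $\nu_1$ give mass $\beta2^i$ to $2^{-i}$ for each $i\in I$. These masses total $O(k^{-1/3})$, and the rest is placed at 0. For independent $t,t'$ with law $\nu_1$,
$$\bar t:=\mathbb Et=\frac m{2\ell},\qquad\mathbb Et^2+\mathbb E\min(t,t')=O(\bar tk^{-1/3}).$$

Let $M_1$ be the operator of Proposition 3 for $\lambda^1$ and $\nu_1$, with eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$. Its trace is $1-\bar t$. Also
$$\lambda_0\ge\langle M_11,1\rangle\ge1-2\bar t,$$
$$\lambda_0^2\le\operatorname{tr}M_1^2=\mathbb E(1-\max(t,t'))^2=1-4\bar t+O(\bar tk^{-1/3}).$$
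It follows that
$$\lambda_0=1-2\bar t+O(\bar tk^{-1/3}),\qquad\sum_{i\ge1}\lambda_i=\bar t\,(1+O(k^{-1/3})).$$
For $g$ orthogonal to the constants,
$$\langle M_1g,g\rangle=\beta\sum_{i\in I}\langle g,2^{i/2}1_{[0,2^{-i})}\rangle^2.$$
The Gram matrix of the functions on the right is $(2^{-|i-j|/2})$, whose row sums are below 6. So $\lambda_1\le6\beta$.

Take $\mu'=\lambda^\ell$ and $\nu=\nu_1^\ell$, so that $M=M_1^{\otimes\ell}$. Its eigenvalues having exactly $m$ factors of nonzero index are at most
$$\theta=(6\beta)^m\le k^{-m+C}.$$
Their sum is
$$\binom\ell m\lambda_0^{\ell-m}\Big(\sum_{i\ge1}\lambda_i\Big)^m=(1+o(1))\frac{e^{-m}(m/2)^m}{m!}\ge c\sigma_m^2.$$
For $C'$ large, Proposition 3 applies with $\sigma$ a small constant multiple of $\sigma_m$, and gives the required seminorm. Since $D\ge\mathbb EN(G)-\mathbb EN(V_n)$, the theorem follows. ∎

## 6. Proof of Theorem 3

In §5, eigenvalues of size about $k^{-m}$ had total mass about $2^{-m}$. We now replace 2 by a number below $2^{2/3}$.

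Let $x$ be a uniformly random $r\times r$ matrix over $\mathbb F_2$, and $p=2^{-r}$. For $v,w\in\mathbb F_2^r$ with $v\ne0$, define the bit $b_{v,w}(x)=1\{xv=w\}$. Given the bits, choose independent coordinates $X_{v,w}$, uniform on $[0,p)$ if the bit is 1 and on $[p,1]$ otherwise. Each coordinate is uniform on $[0,1]$. Call $X$ a *block*.

To a second matrix $y$ associate the orthant with corner $u(y)_{v,w}=p\,b_{v,w}(y)$. Then $X$ lies outside this orthant exactly when $xv=yv$ for some $v\ne0$. Thus
$$f_{u(y)}(X)=\chi(x-y),$$
where $\chi$ is the indicator of the invertible matrices. For uniform $y$, the nonzero eigenvalues of $M$ are therefore the squares of the Fourier coefficients of $\chi$ on the additive group of matrices.

These coefficients are classical (see [7]), and the calculation is short. Put $\delta_j=\prod_{i=1}^j(1-2^{-i})$, so that $|GL_j(\mathbb F_2)|=2^{j^2}\delta_j$. The coefficient at a matrix depends only on its rank $j$, and equals $2^{-r^2}S(r,j)$, where
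$$S(r,j)=\sum_{g\in GL_r}(-1)^{g_{11}+\dots+g_{jj}}.$$
Suppose $j\ge1$. If $g_{i1}=1$ for some $i>1$, adding the first such row to row 1 reverses the sign of the term. These terms cancel in pairs, leaving
$$S(r,j)=-2^{r-1}S(r-1,j-1).$$
Since $|GL_r|=(2^r-1)2^{r-1}|GL_{r-1}|$, the eigenvalue at rank $j$ is
$$\delta_r^2\prod_{i=0}^{j-1}(2^{r-i}-1)^{-2}.\tag{7}$$
There are $\prod_{i<j}(2^r-2^i)^2/|GL_j|$ matrices of rank $j$. So for $j\le r$ the eigenvalues at rank $j$ have sum
$$\delta_r^2\,2^{-j}/\delta_j\ \ge\ a_j:=\delta_\infty^2\,2^{-j}/\delta_j.$$

Euler's identity gives, for $0\le z<2$,
$$\sum_{j\ge0}a_jz^j=\delta_\infty^2\prod_{i\ge1}(1-z2^{-i})^{-1}.$$
At $z=1$ this is $\delta_\infty<1$. At $z=1.587$ it exceeds 1, since
$$\delta_\infty^2>0.288^2>0.0829,\qquad\prod_{i=1}^7(1-1.587\cdot2^{-i})<0.0824.$$
As $1.587^3<4$, we can fix an integer $J$ and a number $z\in(1,2^{2/3})$ with $\sum_{j\le J}a_jz^j=1$. Let $\bar\jmath>0$ be the mean of the probability distribution $(a_jz^j)_{0\le j\le J}$. Fix $\gamma$ with $\log_2z<\gamma<2/3$.

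Put $L=\log_2k$ and $q=\lfloor L/(\gamma\bar\jmath)\rfloor$. Let $r$ be the largest integer with $q4^r\le k/2$, so that $2r=L-O(\log L)$. Let $\mu'$ be the law of $q$ independent blocks, and $\nu$ that of $q$ independent corners $u(y)$. Their dimension $\ell$ is at most $k/2$.

The eigenvalues of $M$ are now products of $q$ numbers (7). Keep those whose ranks $j_1,\dots,j_q$ are at most $J$ and satisfy $|\sum j_i-q\bar\jmath|\le q^{2/3}$. By Chebyshev's inequality, these rank sequences have probability at least $1/2$ under the product of the distributions $(a_jz^j)$. The retained eigenvalues therefore have sum at least
$$\sigma^2=\tfrac12z^{-q\bar\jmath-q^{2/3}}=k^{-(\log_2z)/\gamma+o(1)}.$$
By (7), each is at most
$$\theta=4^{-(r-J)(q\bar\jmath-q^{2/3})}=2^{-(1+o(1))L^2/\gamma}.$$
Thus $\sqrt k\,\sigma$ exceeds a fixed positive power of $k$. If $n\le2^{3L^2/2}$, then $n\theta\le2^{-cL^2}\le\sigma^4k^{-8}$. Proposition 3 gives the desired seminorm for any $\mu\ge\frac12(\lambda^{k-\ell}\times\mu')$.

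It remains to arrange pairwise independence. Group the bits by their block and their vector $v$. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so two bits in different groups are independent. Two bits in the same group are never both 1.

Define a second law on the bits, with independent groups. With probability $1/2$ a group is all zero. Otherwise its bits are independent, each being 1 with probability $2p$. Convert the bits to coordinates as before, and call the resulting law $\mu''$. Each bit still has mean $p$, and two bits in a group are both 1 with probability $2p^2$. Under the equal mixture of the two laws, any two bits are therefore both 1 with probability $p^2$. Hence
$$\mu=\lambda^{k-\ell}\times\tfrac12(\mu'+\mu'')$$
has all the required properties. ∎

## 7. Proof of Theorem 4

We may assume $\varepsilon<1$ and, by adding coordinates, $k=\lfloor(\log n)^{3-\varepsilon}\rfloor$. Then $n^2\le2^k$ for large $n$. We shall find a subspace $E$ of dimension at most $\exp(Ck^{1/3}\log^2k)=n^{o(1)}$ lying within $Ck^{-2}$ of every $f_u$ in $L^2(\mu)$. This gives $w(E)\le C/k$, and Proposition 2 finishes the proof.

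Let $T_1$ be the grid of mesh $k^{-5}$. Rounding $u$ to $T_1$ changes $f_u$ by at most $k^{-2}$ in $L^2(\mu)$, so it suffices to treat $u\in T_1$. Put $\tau=k^{2/3}$ and, for $u,v\in T_1$,
$$e_v(x)=\#\{j:x_j<v_j\},\qquad B(u,v)=\{x\ge u:e_v(x)>\tau\}.$$
By Hoeffding's inequality there is a list $S$ of $k^{10}$ points whose empirical measure is within $k^{-4}$ of $\mu$ on every $B(u,v)$. Rounding down, we may take these points in $T_1$.

Fix $u$ and start with $v=(1,\dots,1)$. If $S$ meets $B(u,v)$, draw $r=\lceil2k/\tau\rceil$ points independently and uniformly from the part of $S$ in that set. Let $v'$ be the coordinatewise minimum of these points and $v$. Then $v'\ge u$ and $B(u,v')\subset B(u,v)$.

A further independent draw is strictly below all $r$ points in a given coordinate with probability at most $1/(r+1)$. Its expected value of $e_{v'}$ is thus at most $\tau/2$. By Markov's inequality, some choice of $v'$ at least halves the number of points of $S$ in $B(u,v)$.

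After $C\log k$ repetitions none remain, so $\mu(B(u,v))\le k^{-4}$. The final $v$ is determined by at most $Ck^{1/3}\log k$ points of $S$. As $u$ varies, it has at most $\exp(Ck^{1/3}\log^2k)$ possible values.

A rescaled Chebyshev polynomial $R$ of degree at most $C\sqrt\tau\log k$ satisfies $R(0)=1$ and $|R|\le k^{-2}$ on $[1,\tau]$. Since $e_u\le e_v$,
$$\left|f_u-1\{e_v\le\tau\}R(e_u)\right|\le k^{-2}+1_{B(u,v)}.$$
The function $R(e_u)$ is a linear combination of products of at most $Ck^{1/3}\log k$ indicators $1\{x_j<t\}$, with $t$ a grid value. There are at most $2k^6$ such indicators. Let $E$ be spanned by these products multiplied by the possible functions $1\{e_v\le\tau\}$. It has the required dimension and accuracy. ∎

*Note.* Extending Theorem 4 to every power of $\log n$ would have a consequence in communication complexity. Suppose that, for infinitely many $b$, the inner product modulo 2 of two $b$-bit strings agrees on two thirds of all pairs with the indicator of a union of $b^{O(1)}$ combinatorial rectangles. Use one coordinate per rectangle, as in §6.

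The resulting kernel $f_y(x)$ has inner product at least $1/6-o(1)$ in absolute value with the Hadamard kernel, whose operator norm is $2^{-b/2}$. The part corresponding to eigenvalues of $M$ above $2^{-b/2}$ contributes at most $2^{-b/4}$. The remaining eigenvalues therefore have sum bounded below. Proposition 3 then gives failure with $n=\lfloor2^{b/4}\rfloor$ and $k=b^{O(1)}$.

The extension would thus prove a superlogarithmic lower bound on the Arthur–Merlin communication complexity of the inner product. As far as we know, this is open; see [10].
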